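\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\pp}{\mathbf P^0}
\newcommand{\qp}{\tilde{\mathbf P}}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathbb Z}
\newcommand{\car}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\ee}{\mathbf e}
\DeclareMathOperator{\dist}{dist}
\title{Construction of stationary multi-server queues with impatient customers under an arbitrary blind discipline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider queues with $s\ge2$ servers and customers who are impatient until the beginning of service. The discipline is any non-idling, non-preemptive rule that ignores the service times, the clock and the identity of the server, such as FIFO, LIFO, Earliest Deadline First or random order. Interarrival and patience times are stationary and ergodic, the former bounded away from zero and the latter bounded. Service times are i.i.d.\ and independent of the rest, with a bounded, compactly supported density that is bounded away from zero on some interval. We prove that stationary regimes exist, and that an ergodic one lives on a finite extension of the probability space of the input if and only if its servers are sometimes idle. If they never are, the law of the state given the whole input has no atom, and the input does not determine which customers are lost. When the three input sequences are i.i.d.\ and independent, the first case occurs exactly when $\pp[\sigma\wedge D<s\xi]>0$, whatever the discipline.
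\end{abstract}
\emph{keywords}: Queues with impatience; Service disciplines; Stochastic recursions; Weak and strong solutions; Finite extensions.\\
\emph{subject class}: Primary: 60K25, Secondary: 37H12; 60G10.

\section{Introduction}

A queue whose customers abandon cannot blow up, so its stability is not a matter of load. In the stationary ergodic framework \cite{BB}, the question is whether a steady state can be built from the interarrival times $\xi_n$, the service times $\sigma_n$ and the patience times $D_n$, as Loynes \cite{Loy} did for patient customers. Pathwise comparisons of steady states and coupling from the past rest on such a construction. Impatience destroys the monotonicity on which Loynes's argument relies.

Moyal \cite{M08} enclosed the queue, for any number of servers and any non-preemptive discipline, between two monotonic recursions driven by $\sigma+D$ and by $\sigma\wedge D$. This gives a sufficient condition and a necessary condition for the queue to empty infinitely often. Under the sufficient one, renovating events \cite{BF} yield the stationary workload of the single-server FIFO queue; see also \cite{M10}, and \cite{M13} for other disciplines. Several servers under FIFO are treated in \cite{M17}, where for independent inputs a solution is obtained when $\pp[\sigma<\xi]>0$.

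When such conditions fail, one enlarges the probability space. A finite extension is enough for the loss system \cite{Fli,Nev}, and for FIFO queues with impatience whose service and interarrival times lie in a common lattice \cite{M15,M17}. The tightness method of Anantharam and Konstantopoulos \cite{AK} is more general, but does not say how much randomness has to be added.

We determine when a finite extension is enough, for $s\ge2$ servers and for all \emph{blind} disciplines at once. These are the rules that choose among the waiting customers without using the service times, the clock or the identity of the server. Arrivals and patience times are stationary and ergodic, with $\xi$ bounded away from zero and $D$ bounded. The service times are i.i.d.\ and bounded, with a density satisfying (H2) below. Under these assumptions:
\begin{itemize}
\item Stationary regimes exist, and none anticipates the service times (Theorem \ref{thm:weak}).
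\item An ergodic regime in which servers sometimes idle is determined by the input up to finitely many choices (Theorem \ref{thm:idle}).
\item In a regime without idling, the law of the state given the entire input, past and future, has no atom and has positive dimension (Theorem \ref{thm:sat}). This is the main result.
\item For GI/GI/$s$+GI queues, a solution exists on a finite extension if and only if $\pp[\sigma\wedge D<s\xi]>0$ (Theorem \ref{thm:GI}).
\end{itemize}
For instance, take two servers, $\xi=1$, $D=2$ and $\sigma$ uniform on $[2,3]$. Under no blind discipline is the stationary queue a function of its input. We do not treat a single server that never idles, unbounded service or patience times, or size-based disciplines, and we do not characterize when the finite extension is trivial.

The standard recursion with weak but no strong solutions is Tsirelson's \cite{Yor}, in which the difference of two solutions is conserved. Our mechanism is closer to the one found by Gorodetski and Kleptsyn \cite{GK} for random double rotations of tori, which may synchronize in dimension one but not in higher dimension. In their model the difference of two orbits is an explicit Markov chain. Here there is no such chain, and outside FIFO there is no workload recursion either. We use instead the conservation of work, and perturbations of one service time at a time.

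Section \ref{sec:prel} sets out the assumptions and section \ref{sec:model} the queue. Stationary regimes are constructed in section \ref{sec:weak}. Sections \ref{sec:idle} and \ref{sec:sat} describe those with and without idling, and section \ref{sec:appli} gives explicit criteria. In section \ref{sec:end} we show that, for impatience until the end of service, the answer does depend on the discipline.

\section{Preliminaries}
\label{sec:prel}

Let $\Omega_0$ be a standard Borel probability space with an ergodic automorphism. Its points $e$ are called \emph{environments}. It carries two r.v.\ $\xi$ and $D$, and possibly other marks, such as classes or random seeds. Let $(\Omega,\F,\pp,\theta)$ be its product with the shift on an i.i.d.\ sequence $\bs=\{\sigma_n\}_{n\in\Z}$. This product is ergodic. We write $\xi_n=\xi\circ\theta^n$, $D_n=D\circ\theta^n$ and $\sigma=\sigma_0$, and let $\F_n$ be generated by $e$ and the $\sigma_l$, $l<n$. We assume throughout:
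\begin{itemize}
\item[(H1)] $\xi$ is integrable, $\xi\ge\underline\xi>0$ and $0\le D\le\overline D<\infty$;
\item[(H2)] $\sigma$ has a bounded density $f$, carried by $[0,b]$ and bounded away from zero on some interval.
\end{itemize}
Fix $M$, $h>0$ and $\alpha>3h$ such that $f\le M$ everywhere and $f\ge1/M$ on $J=[\alpha,\alpha+7h]$. Put $H=\overline D+b$, and fix an integer $K$ with $K\underline\xi>H+1$. The letters $c$ and $C$ denote positive constants that depend only on $\underline\xi$, $\overline D$, $f$ and the number of servers. Lebesgue measure is written $|\cdot|$, and $\bs+v\ee_n$ is the sequence $\bs$ with $\sigma_n$ raised by $v$.

Let $\varphi_\omega$ be a measurable random map of a compact metric space $E$, and consider
\begin{equation}
\label{eq:rec}
Z\circ\theta=\varphi(Z).
\end{equation}
A \emph{stationary regime}, or weak solution, is a probability $\qp$ on $\Omega\times E$ with marginal $\pp$ that is invariant under $\tilde\theta(\omega,z)=(\theta\omega,\varphi_\omega(z))$. We write $Z_n$ for the $E$-coordinate of $\tilde\theta^n$, and $\mu_\omega$ for the conditional law of $Z_0$ given $\omega$. Any solution of (\ref{eq:rec}) on an extension of $\Omega$ induces a regime. If the solution is defined on $\Omega$ itself, $\mu_\omega$ is a Dirac mass. If the extension has finite or countable fibres, $\mu_\omega$ is purely atomic.

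\begin{lemma}
\label{lem:forms}
Let $\lambda,\lambda'$ be linear forms with integer coefficients in finitely many $\sigma_n$. If $\lambda\ne0$, then $\pp[\lambda\in B]\le M|B|$. If $\lambda,\lambda'$ are linearly independent, then $\pp[\lambda\in B,\lambda'\in B']\le M^2|B||B'|$. If $\sigma_n$ and $\sigma_n+v$ lie in $J$ on an event $\mathfrak A$, then $\pp[\mathfrak A+v\ee_n]\ge M^{-2}\pp[\mathfrak A]$.
\end{lemma}

\begin{proof}
Integrate first over one variable with a non-zero coefficient, or over two variables with a non-zero minor. The last claim follows from the bounds on $f$.
\end{proof}

\begin{lemma}
\label{lem:surv}
Let $\{\mathcal H_w\}_{w\ge1}$ be a filtration, $\mathfrak A_w\in\mathcal H_{w+1}$ and $p_w=\P[\mathfrak A_w\mid\mathcal H_w]$. Given $\mathcal H_1$, the probability that no $\mathfrak A_w$ occurs while $\sum_wp_w\ge x$ is at most $e^{-x}$.
\end{lemma}

\begin{proof}
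Since $(1-p)e^p\le1$, the products $\prod_{v\le w}e^{p_v}\car_{\mathfrak A_v^c}$ form a supermartingale.
\end{proof}

\section{The model}
\label{sec:model}

Customer $C_n$ arrives at $T_n$, where $T_0=0$ and $T_{n+1}-T_n=\xi_n$. He is lost unless his service, of length $\sigma_n$, begins by his deadline $T_n+D_n$. Arrival times and deadlines are called \emph{critical times}. There are $s$ servers. A customer who finds an idle server is served at once. A server that completes a service at time $\tau$ looks at the set
$$Q=\{n:\ T_n<\tau\le T_n+D_n,\ C_n\text{ has not entered service}\}.$$
It becomes idle if $Q$ is empty, and otherwise takes the customer of index $\chi(e,Q)\in Q$. Simultaneous completions are handled one by one, before any arrival at the same instant.

A \emph{blind discipline} is any measurable $\chi$ with $\chi(\theta e,Q-1)=\chi(e,Q)-1$. Examples are FIFO, LIFO, Earliest or Latest Deadline First, priorities between classes, and random order (with the seeds placed in $e$). We fix one from now on.

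The state found by $C_n$ is $Z_n=(R_n,Q_n)$. Here $R_n$ is the ordered list of the residual times of the busy servers, and $Q_n\subset\{-K,\dots,-1\}$ lists the waiting customers, with indices relative to $n$. The state space $E$ is a finite disjoint union of compact simplices, one for each waiting set and each number of busy servers. The rules above define $\varphi_\omega:E\to E$, which depends on $e$ and $\sigma_{-K},\dots,\sigma_0$. (A busy server with zero residual time completes just after the arrival.) From any initial state, after $K$ steps nobody waits while a server is idle.

We write $V(z)$ for the sum of the residual times in the state $z$. A regime is \emph{saturated} if all servers are busy in $Z_0$, $\qp$-a.s. In that case no server is ever idle, since an idle server would be seen by the next arrival.

Three facts will be used repeatedly. The initial state and the environment are fixed.

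\medskip
\noindent(F1) $C_n$ has left by time $T_n+H<T_{n+K}-1$, and $\sigma_n$ has no effect until he enters service. Hence whether he is served, and by which server, depends only on the $\sigma_l$ with $l<n+K$ and $l\ne n$.

\medskip
\noindent(F2) Suppose that the $\sigma_l$, $l<n$, are fixed and the others are i.i.d. Reveal each of the latter when the service begins. Given the history up to a time after $T_{n+K}$, every service started later has a fresh duration with density $f$. The law of the future is therefore unchanged if each server draws its durations from its own i.i.d.\ \emph{stack}. In particular, if no server ever idles, the completion times of the servers form independent delayed renewal processes.

\medskip
\noindent(F3) Call \emph{decision} the outcome of an arrival or a completion, that is, the customer who enters service, if any. Suppose that two runs have taken the same decisions so far, and that their ordered lists of scheduled completion times satisfy $r\le\tilde r\le r+\eps$ coordinatewise. A common decision preserves these inequalities: it inserts the same value in both lists, deletes their minima, adds the same value to their minima, or does nothing. The next completions $\tau\le\tilde\tau$ lead to the same decision unless $[\tau,\tilde\tau)$ contains a critical time.

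\section{Weak stationarity}
\label{sec:weak}

Part (ii) below allows us to rule out solutions that depend on the future input. It is in the spirit of Ledrappier's invariance principle \cite{Led}.

\begin{theorem}
\label{thm:weak}
Assume (H1) and (H2), and let $s\ge1$.
\begin{itemize}
\item[(i)] There exists a stationary regime.
\item[(ii)] Under any stationary regime, $\{\sigma_n\}_{n\ge0}$ is independent of $(Z_0,\F_0)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{(i)} As in \cite{AK}, start from the empty state and let $\qp_n$ be the average of the laws of $(\theta^l\omega,Z_l)$, $l<n$. Since $E$ is compact, a subsequence converges stably to some $\qp$ with marginal $\pp$. We use two properties of stable convergence \cite{JM}. A measurable set with open $\omega$-sections has $\qp$-measure at most the lower limit of its $\qp_n$-measures. The integrals of a bounded measurable $g$ converge if $g(\omega,\cdot)$ is continuous at $z$ for $\qp$-a.e.\ $(\omega,z)$. So $\qp$ is invariant provided that $\varphi_\omega$ is continuous at $z$, $\qp$-a.e.

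Let $\mathcal V_\eps$ be the set of $(\omega,z)$ for which some residual time of $z$, plus a possibly empty sum of distinct $\sigma_l$, $-K\le l\le0$, is at distance less than $\eps$ from a critical time in $[0,T_1]$. Outside $\bigcap_\eps\mathcal V_\eps$, a.s.\ no completion in $[0,T_1]$ falls on a critical time, and continuity follows from (F3).

For $n\ge2K$, consider a completion time scheduled at $T_n$. Trace it back along its server, either to an arrival time or to a completion scheduled at $T_{n-K}$. This writes it as one of at most $C$ values that are $\F_{n-K}$-measurable, plus a sum of $\sigma_l$ with $n-K\le l<n$. That sum is not empty, by (F1). Lemma \ref{lem:forms} then gives $\pp[(\theta^n\omega,Z_n)\in\mathcal V_\eps]\le C\eps$. Hence $\qp[\mathcal V_\eps]\le C\eps$, as required.

\emph{(ii)} Fix $\eps>0$, and obtain $\hat Z_0$ by rounding the residual times of $Z_0$ down to $\eps\Z$. Let $\hat Z_n$ evolve from $\hat Z_0$ by copying the decisions of $Z_n$; its entries may become negative. By (F3), its residual times stay below those of $Z_n$ and within $\eps$ of them.

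Let $B_n=0$ if the rules of the queue, applied to $\hat Z_n$, give the true decisions between $Z_n$ and $Z_{n+1}$. Otherwise let $B_n$ be the list of these true decisions, with indices relative to $n$. Thus $B_n$ takes values in a fixed finite set. By (F3), $B_n\ne0$ requires a true completion in $(t,t+\eps]$ for some critical time $t\in[T_n,T_{n+1}]$. The probability of this does not depend on $n$ and vanishes with $\eps$. So the Shannon entropies satisfy $\mathrm{Ent}(B_n)\le\delta(\eps)$, where $0<\delta(\eps)\to0$.

Fix $m$, and put $Y=(\hat Z_0,B_0,\dots,B_{Nm-1})$. Then
$$\sum_{j<N}\Big(\mathrm{Ent}(Y\mid\F_{jm})-\mathrm{Ent}(Y\mid\F_{(j+1)m})\Big)\le\mathrm{Ent}(\hat Z_0)+Nm\delta(\eps).$$
For large $N$, some term $j$ is at most $2m\delta(\eps)$. That term is the mutual information between $(\sigma_{jm},\dots,\sigma_{jm+m-1})$ and $(Y,\F_{jm})$, and $\hat Z_{jm}$ is measurable with respect to the latter.

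Take $g$ Lipschitz, $\psi$ $\F_0$-measurable, and $k$ a centred function of $\sigma_0,\dots,\sigma_{m-1}$, all bounded by $1$. Shift by $jm$, replace $Z_{jm}$ by $\hat Z_{jm}$ and apply Pinsker's inequality. We get
$$\big|\tilde\E[g(Z_0)\,\psi\,k]\big|\le\mathrm{Lip}(g)\,\eps+2\sqrt{m\delta(\eps)}.$$
Letting $\eps\to0$ proves the claim.
\end{proof}

\section{The idling case}
\label{sec:idle}

\begin{theorem}
\label{thm:idle}
Assume (H1) and (H2), and let $s\ge1$. If an ergodic regime is not saturated, there is an integer $N$ such that $\mu_\omega$ is a.s.\ uniform on $N$ points. Hence (\ref{eq:rec}) has a solution on an $N$-point extension of $\Omega$.
\end{theorem}

\begin{proof}
\emph{Every server idles.} Condition on $(Z_0,\F_0)$. By Theorem \ref{thm:weak}, (F2) applies. Number the servers, and send an arriving customer to the idle server with the lowest number. By ergodicity, some server becomes idle infinitely often. Fix servers $i\ne k$. Let $\mathfrak A_m$ be the event that, after $T_m$, $i$ is never idle while $k$ becomes idle infinitely often. We show that for $m\ge K$, its probability given the history up to $T_m$ is at most $1-c$. Since $\mathfrak A_m$ increases with $m$, L\'evy's zero-one law then implies that all these events are negligible.

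We use the stacks of (F2) from time $T_m$. An \emph{encounter} is an instant at which $k$ starts a service while $i$ is busy with residual time at most $3h$. Let $t_1<t_2<\dots$ be the starting times of $k$, and $\tau_0<\tau_1<\dots$ the completion times of $i$. Suppose that $i$ never idles. Whenever $k$ is free, it then starts a service by the next completion of $i$, for otherwise $i$ would find nobody waiting. In particular $t_1\le T_m+2b$.

Fix an integer $r_0\ge2b/\alpha$ and put $g_r=\tau_{r_0+r}-t_r$, so that $0\le g_1\le(r_0+2)b$. As long as the durations of $i$ lie in $[\alpha,\alpha+h]$ and those of $k$ in $[\alpha+2h,\alpha+3h]$, we have $g_{r+1}\le g_r-h$. Moreover $g_r>3h$ implies $g_{r+1}\ge0$, because $k$ then completes before $\tau_{r_0+r+1}$. So some $g_r$ with $r\le C$ lies in $[0,3h]$. Therefore, with probability at least $c$, either $i$ idles or an encounter occurs.

At the first encounter, at time $t$, let $g$ be the residual time of $i$, and let $S$ and $S'$ be the next entries of the stacks of $k$ and $i$. Let $\mathfrak B$ be the event that an encounter occurs and $S,S'\in[\alpha+3h,\alpha+4h]$. As $S$ and $S'$ are fresh,
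\begin{equation}
\label{eq:enc}
\P[\mathfrak B]+\P[\mathfrak A_m^c]\ge c.
\end{equation}
On $\mathfrak B$, replace $(S,S')$ by $(S'+g,S-g)$ and exchange the remainders of the two stacks. This does not alter the run before $t$. The transformation is thus injective, and it multiplies probabilities by at least $M^{-4}$.

On $\mathfrak B\cap\mathfrak A_m$, its effect is to exchange the completion times $t+S$ and $t+g+S'$. It then exchanges the roles of $i$ and $k$ until one of them idles, simultaneous completions being negligible. So $i$ idles in the transformed run, and $\P[\mathfrak A_m^c]\ge M^{-4}\P[\mathfrak B\cap\mathfrak A_m]$. With (\ref{eq:enc}), this gives $\P[\mathfrak A_m^c]\ge c$.

\emph{Atoms.} Once every server has been idle, each scheduled completion time is an arrival time plus a finite sum of service times. So, with probability tending to $1$, $Z_n$ belongs to a countable set determined by $\theta^n\omega$. By stationarity, $\mu_\omega$ is purely atomic. As $\mu_{\theta\omega}$ is the image of $\mu_\omega$ under $\varphi_\omega$, the function $\mu_\omega(\{z\})$ does not decrease along $\tilde\theta$. It is therefore a.s.\ constant, and the constant must be of the form $1/N$. The extension is $\{(\omega,z):\mu_\omega(\{z\})>0\}$.
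\end{proof}

\section{The saturated case}
\label{sec:sat}

\begin{theorem}
\label{thm:sat}
Assume (H1) and (H2), and let $s\ge2$. There are $\eta,C>0$, depending only on $s$, $\underline\xi$, $\overline D$ and $f$, such that every saturated regime of every blind discipline satisfies
\begin{equation}
\label{eq:main}
\E^0\Big[\mu_\omega\otimes\mu_\omega\big\{(z,z'):|V(z)-V(z')|<\eps\big\}\Big]\le C\eps^\eta,\qquad\eps>0.
\end{equation}
In particular, a.s.\ $\mu_\omega$ has no atom and gives no mass to sets of Hausdorff dimension less than $\eta$. Moreover, $0<\qp[C_0\text{ is lost}\mid\omega]<1$ with positive probability.
\end{theorem}

We feed two copies of the queue with the same input, and study the customers who are served by only one of them. A long gap between two such customers requires two coincidences: one in the total work, and one in the work of a single server. For a gap of length $N$, the first has probability about $1/N$ and the second a further power of $1/N$. The product is summable.

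\subsection{Two copies}
\label{sec:copies}

Until the end of section \ref{sec:gaps}, we fix the environment, the $\sigma_l$ for $l<0$, and two initial states. The $\sigma_l$, $l\ge0$, are i.i.d.\ under $\P$. \emph{We assume that a.s.\ no server of either copy is ever idle.} Primes refer to the second copy. We let $\G_n$ be generated by the $\sigma_l$ with $l<n+K$ and $l\ne n$.

Number the servers from $1$ to $s$. For $n\ge-K$, let $A_n$ be the server that takes $C_n$ into service after time $0$, with $A_n=0$ if there is none. By (F1), $A_n$ is $\G_n$-measurable. Put
$$X_i(n)=R_0(i)+\sum_{-K\le l<n}\sigma_l\car_{\{A_l=i\}}.$$
Server $i$ works without interruption. Before $T_n$ it only takes customers of index less than $n$, and all of these have left by $T_n+H$. Hence
\begin{equation}
\label{eq:work}
T_n\le X_i(n)\le T_n+H,\qquad n\ge0.
\end{equation}
So, out of $l$ consecutive customers, each server takes at least $(l\underline\xi-H)/b$. In particular it takes at least one out of any $K$. Define
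$$\ell_{ij}(n)=X'_j(n)-X_i(n),\qquad u(n)=\sum_jX'_j(n)-\sum_iX_i(n),$$
and the set of \emph{disagreements}
$$\D=\{n\ge0:\ \text{exactly one of }A_n,A'_n\text{ is }0\}.$$
We say that the pair $(i,j)$ is \emph{renewed at $n$} if $\car_{\{A_n=i\}}\ne\car_{\{A'_n=j\}}$. Thus $u$ changes by $\pm\sigma_n$ when $n\in\D$, $\ell_{ij}$ changes by $\pm\sigma_n$ when $(i,j)$ is renewed at $n$, and they are constant otherwise.

The vectors $X(n-K)$ and $X'(n-K)$ are $\F_n$-measurable. Assigning the next $K$ customers in all possible ways, we see that $X(n)$, $X'(n)$, $\ell_{ij}(n)$ and $u(n)$ belong to $\F_n$-measurable lists of at most $C$ \emph{candidates}. Let $\mathcal N_n$ be the set of all numbers $v\pm\sigma_n$, where $v$ is a candidate for $u(n)$ or for some $\ell_{ij}(n)$. This set is $\F_{n+1}$-measurable and contains every value created by a change at $n$. For any Borel set $B$,
\begin{equation}
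\label{eq:new}
\P[\mathcal N_n\cap B\ne\emptyset\mid\sigma_l,\ l\ne n]\le C|B|.
\end{equation}

\subsection{Two perturbation lemmas}

Fix an integer $L$ such that $h\big((L-3K)\underline\xi-H\big)/b>2sH$. For $m\ge K$, let
$$\mathfrak D_m=\{\D\cap[m-K,m+L-K)\ne\emptyset\}\in\F_{m+L}.$$
Let $\Lambda_m$ be the set of differences of two critical times of customers with index in $[m,m+L)$, and let $\Lambda_m^s$ be the set of sums of $s$ elements of $\Lambda_m$. Both are deterministic and have at most $C$ elements. We call server $i$ of the first copy \emph{$\eps$-detached at $m$} if, for every $j$, either $(i,j)$ is renewed in $[m,m+K)$ or $\dist(\ell_{ij}(m),\Lambda_m)>\eps$.

\begin{lemma}
\label{lem:split}
There is a constant $\eps_0>0$ with the following property. Let $\eps\le\eps_0$ and $\mathfrak E\in\F_m$, and suppose that on $\mathfrak E\setminus\mathfrak D_m$ some server is $\eps$-detached at $m$. Then
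$$\P[\mathfrak D_m\mid\F_m]\ge c\eps\quad\text{on }\mathfrak E.$$
This applies in particular to $\mathfrak E=\{\dist(u(m-K),\Lambda_m^s)>s\eps\}$.
\end{lemma}

\begin{proof}
We begin with the last claim. If no server is detached, each $i$ has a partner $j(i)$ such that $(i,j(i))$ is not renewed in $[m,m+K)$ and $\ell_{i\,j(i)}(m)$ is within $\eps$ of $\Lambda_m$. Every server takes one of these $K$ customers, so $j(\cdot)$ is injective. Hence $u(m)=\sum_i\ell_{i\,j(i)}(m)$ is within $s\eps$ of $\Lambda^s_m$. Outside $\mathfrak D_m$ we have $u(m)=u(m-K)$, which proves the claim.

We now condition on $\F_m$. Reducing $\eps$ by a factor of at most $2$, we may assume that $h/\eps$ is an integer, and we take $\eps_0\le1\wedge h$. Let $\mathfrak F\in\F_{m+2K}$ be the event that some server is detached, and let $i$ be the first such server. Put $I=[m+2K,m+L-K)$. Let $\mathcal S(\bs)$ and $\mathcal S'(\bs)$ be the sets of $n\in I$ that are served in the two copies.

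\emph{Step 1: the set $\mathcal S$ is sensitive to server $i$.} Condition further on $\F_{m+2K}$, on the event $\mathfrak F$. Start from a sequence with $\sigma_n\in[\alpha,\alpha+h]$ for all $n\in I$. As long as some $n\in I$ has $A_n=i$ and has not yet been raised, raise $\sigma_n$ by $h$ and recompute the run. For almost every starting sequence, all these runs satisfy (\ref{eq:work}).

When the procedure stops, all the customers of $I$ served by $i$ have been raised. If $\mathcal S$ had never changed, $\sum_{n\in\mathcal S}\sigma_n$ would have grown by more than $2sH$, by the choice of $L$. But (\ref{eq:work}) confines this sum to a fixed interval of length $2sH$. So one of the moves changes $\mathcal S$. Only boundedly many translations are involved, and Lemma \ref{lem:forms} gives
$$\sum_{n\in I}\P\big[A_n=i,\ \sigma_n\in[\alpha,\alpha+h],\ \mathcal S(\bs)\ne\mathcal S(\bs+h\ee_n)\ \big|\ \F_{m+2K}\big]\ge c.$$
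We cut the move into $h/\eps$ moves of size $\eps$, as in \cite[Lemma 7]{GK}. Since $A_n$ does not depend on $\sigma_n$, the events
$$\mathfrak B_n=\mathfrak F\cap\{A_n=i,\ \sigma_n\in[\alpha,\alpha+2h],\ \mathcal S(\bs)\ne\mathcal S(\bs+\eps\ee_n)\}$$
satisfy
\begin{equation}
\label{eq:sens}
\sum_{n\in I}\P[\mathfrak B_n]\ge c\eps\,\P[\mathfrak F].
\end{equation}

\emph{Step 2: the second copy rarely reacts to the same move.} By (F1), a completion time $\tau\in[T_{m+2K}-1,T_{m+L})$ of a server $k$ can be written
\begin{equation}
\label{eq:form}
\tau=X_k(m)+\sum_{l\in S(\tau)}\sigma_l,\qquad S(\tau)\subset[m,m+L),
\end{equation}
where $S(\tau)\cap[m,m+K)$ is the non-empty set of all $l\in[m,m+K)$ with $A_l=k$. The same holds in the second copy.

Consider the affine forms in $\sigma_m,\dots,\sigma_{m+L-1}$ with coefficients in $\{-1,0,1\}$, whose constant term is a difference of two numbers taken among the critical times of these customers and the candidates for the $X_k(m)$ and $X'_k(m)$. There are at most $C$ of them. Let $\mathfrak X$ be the event that two such forms, with linearly independent linear parts, both lie in $[-\eps,\eps]$. By Lemma \ref{lem:forms}, $\P[\mathfrak X]\le C\eps^2$.

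Let $\bs\in\mathfrak B_n\setminus\mathfrak X$, and compare the runs of the first copy under $\bs$ and $\bs+\eps\ee_n$. By (F3), their first different decision is taken at completions $\tau<\tilde\tau\le\tau+\eps$, with a critical time in $[\tau,\tilde\tau)$. Here $\tau\ge T_n$, and $\tau$ is not later than the last deadline in $I$, so (\ref{eq:form}) applies.

Call \emph{moving} the completions of server $i$ from that of $C_n$ onwards. Suppose that a moving completion not later than $\tau$ were within $\eps$ of a completion of another server. Their difference would have coefficients of both signs, and would thus be linearly independent of $\tau$. This is excluded, as $\bs\notin\mathfrak X$. Hence the two runs use the same servers up to $\tau$, and $\tau<\tilde\tau$ shows that $\tau$ is moving. So $\tau$ is a completion of server $i$.

Suppose now that also $\mathcal S'(\bs)\ne\mathcal S'(\bs+\eps\ee_n)$. The same argument gives a completion $\tau'$ of a server $j$ of the second copy, with a critical time in $[\tau',\tau'+\eps)$. As $\bs\notin\mathfrak X$, the sets $S(\tau)$ and $S(\tau')$ are equal. Then $(i,j)$ is not renewed in $[m,m+K)$, and $\ell_{ij}(m)=\tau'-\tau$ is within $\eps$ of $\Lambda_m$. This contradicts the choice of $i$.

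\emph{Conclusion.} On $\mathfrak B_n\setminus\mathfrak X$, the move changes $\mathcal S$ and not $\mathcal S'$. So $\bs$ or $\bs+\eps\ee_n$ belongs to $\mathfrak D_m$. By (\ref{eq:sens}) and Lemma \ref{lem:forms},
$$\P[\mathfrak D_m]\ge c\eps\,\P[\mathfrak F]-C\eps^2.$$
On $\mathfrak E$ we have $\P[\mathfrak F]\ge1-\P[\mathfrak D_m]$, and the result follows for small $\eps_0$.
\end{proof}

The next lemma uses the fact that all servers apply the same rule to the same waiting room.

\begin{lemma}
\label{lem:renew}
There is a constant $L'$ such that, for all $n\ge0$ and all $i,j$,
$$\P\big[(i,j)\text{ is renewed in }[n,n+L')\ \big|\ \G_n\big]\ge c\quad\text{on }\{n\in\D\}.$$
\end{lemma}

\begin{proof}
Condition on $\G_n$. The remaining variables are $\sigma_n$ and the $\sigma_l$, $l\ge n+K$. By symmetry we may assume that $A_n=k\ne0$ and $A'_n=0$. The second copy then does not depend on $\sigma_n$. If $i=k$, the pair is renewed at $n$, so let $i\ne k$.

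Let $\tau_0<\tau_1<\dots$ and $\rho_0<\rho_1<\dots$ be the completions of $i$ and $k$ after $T_{n+2K}$ in the first copy. By (F2), given $\sigma_n$ and the history, they are independent renewal processes with $|\tau_0-\rho_0|\le b$. Fix $r$ with $7hr>b+1$. The conditional density of $\tau_r-\rho_r$ is then at least $c$ on $[0,1]$. Hence, for $\eps\le1\wedge h$, the event
$$\mathfrak B=\{\sigma_n\in[\alpha,\alpha+h],\ 0<\tau_r-\rho_r<\eps\}$$
has probability at least $c\eps$. Choose $L'$ with $(L'-2K)\underline\xi>(r+1)b+1$, so that everything below happens before $T_{n+L'}$.

Call moving the completions of $k$ from that of $C_n$ up to $\rho_r$. Remove from $\mathfrak B$ the sequences for which a moving completion is within $\eps$ of a critical time, or of a completion of another server, the pair $(\rho_r,\tau_r)$ excepted. Each such coincidence puts in $[-\eps,\eps]$ an affine form in the remaining variables that involves $\sigma_n$. This form is linearly independent of $\tau_r-\rho_r$, because the services ending at $\tau_r$ and $\rho_r$, and all later ones, have durations among the remaining variables. Every completion concerned is a coordinate of $X(n-K)$ plus a sum of $\sigma_l$ with $n-K\le l<n+L'$, so there are at most $C$ possible forms. By Lemma \ref{lem:forms}, the part removed has probability at most $C\eps^2$.

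For the sequences that are left, let $Q$ be the waiting set at $\rho_r$ and $l=\chi(e,Q)$. Then $l\in[n,n+L')$ and $A_l=k$. Now raise $\sigma_n$ by $\eps$. The earlier decisions are unchanged, but $i$ completes before $k$ and finds the same set $Q$. So $A_l=i$, while $A'_l$ has not changed. Thus $(i,j)$ is renewed at $l$ under $\bs$ or under $\bs+\eps\ee_n$. The probability of a renewal is therefore at least $c\eps-C\eps^2$, and we fix a small $\eps$.
\end{proof}

\subsection{The gaps between disagreements}
\label{sec:gaps}

\begin{proposition}
\label{prop:gaps}
If $s\ge2$, there is a constant $\kappa>0$ such that for $1\le g\le n$,
$$\sum_{t=0}^{n-1}\P\big[t\in\D,\ \D\cap(t,t+g]=\emptyset\big]\le Cn\,g^{-1-\kappa}.$$
\end{proposition}

\begin{proof}
We may assume that $g$ is large. Denote the event by $\mathfrak G_t$, and put $N=\lfloor g/L\rfloor-1$. For $1\le w\le N$, let $m_w=t+wL$ and $p_w=\P[\mathfrak D_{m_w}\mid\F_{m_w}]$. On $\mathfrak G_t$ no $\mathfrak D_{m_w}$ occurs, and $u(m_w-K)=u(t+1)\in\mathcal N_t$.

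\emph{Step 1: the total work.} Let $\eps=N^{\gamma-1}$, where $\gamma\in(0,1/4]$ is chosen at the end. Let $B$ be the set of reals that are within $s\eps$ of $\Lambda^s_{m_w}$ for at least half of the $w$. By Markov's inequality, $|B|\le C\eps$. The event $\mathfrak U=\{\mathcal N_t\cap B\ne\emptyset\}$ belongs to $\F_{t+1}$, and $\P[\mathfrak U\mid\G_t]\le C\eps$ by (\ref{eq:new}). On $\mathfrak G_t\setminus\mathfrak U$, Lemma \ref{lem:split} gives $\sum_wp_w\ge cN^\gamma$. By Lemma \ref{lem:surv},
\begin{equation}
\label{eq:s1}
\P[\mathfrak G_t\setminus\mathfrak U]\le\exp(-cN^\gamma).
\end{equation}

\emph{Step 2: pairs that were not renewed recently.} Put $w_0=\lceil\sqrt N\rceil$ and $a=w_0L$. For $t\ge a$, let $\mathfrak O_t^{ij}\in\F_t$ be the event that $(i,j)$ is not renewed in $[t-a,t-K)$, and let $\mathfrak O_t$ be the union of these events. For $t<a$, let $\mathfrak O_t$ be the sure event. By Lemma \ref{lem:renew},
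$$\P[t\in\D,\ \mathfrak O^{ij}_t]\le C\,\P\big[\mathfrak O_t^{ij},\ (i,j)\text{ is renewed in }[t,t+L')\big].$$
On the last event, $t$ is within $K+L'$ of a renewal that is preceded by $a-K$ indices without one. Such renewals are at least $a-K$ apart. So, on every sample path, this event holds for at most $Cn/a$ values of $t<n$. Since $a\le Cn/\sqrt N$ and $\{t\in\D\}\cap\mathfrak O_t\in\G_t$, we obtain
\begin{equation}
\label{eq:s2}
\sum_{t<n}\P[\mathfrak G_t\cap\mathfrak O_t\cap\mathfrak U]\le C\eps\sum_{t<n}\P[t\in\D,\ \mathfrak O_t]\le Cn\eps N^{-1/2}.
\end{equation}

\emph{Step 3: a second server.} It remains to bound $\P[\mathfrak G_t\cap\mathfrak U\setminus\mathfrak O_t]$. The two copies play symmetric roles, so it is enough to work on
$$\mathfrak E=\{A_t=k,\ A'_t=0\}\setminus\mathfrak O_t$$
for a fixed server $k$. As $s\ge2$, we can choose $i\ne k$. On $\mathfrak E$, no pair $(i,j)$ is renewed at $t$. Looking at its last renewal, we see that each $\ell_{ij}(m_w)$ belongs to some $\mathcal N_l$ with $t-a\le l<m_w$ and $l\ne t$.

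Let $\beta\le\eps_0$ be a small constant. For $w_0\le w\le N$, let $\zeta_{l,w}$ be the indicator of $\{\dist(\mathcal N_l,\Lambda_{m_w})\le\beta/w\}$. Let $\zeta_w$ be the maximum of $\zeta_{l,w}$ over the indices $l$ just described. The event $\mathfrak E\cap\{\zeta_w=0\}$ belongs to $\F_{m_w}$, and on it server $i$ is $(\beta/w)$-detached at $m_w$. By Lemma \ref{lem:split},
$$p_w\ge c\beta\,(1-\zeta_w)/w\quad\text{on }\mathfrak E.$$
Put $\Theta=\sum_{w=w_0}^N1/w\ge\frac12\log N-1$ and $Y=\sum_{w=w_0}^N\zeta_w/w$. Since $\mathfrak U\in\F_{m_{w_0}}$, Lemma \ref{lem:surv} gives
\begin{equation}
\label{eq:s3}
\P[\mathfrak G_t\cap\mathfrak E\cap\mathfrak U,\ Y\le\Theta/2]\le C\eps\,e^{-c\beta\Theta}.
\end{equation}

We now show that $Y>\Theta/2$ is unlikely. For $t-a\le l<m_N$, $l\ne t$, let $w(l)$ be the least $w\ge w_0$ with $m_w>l$, and put $Y_l=\sum_{w=w(l)}^N\zeta_{l,w}/w$. Then $Y\le\sum_lY_l$, and $Y_l$ is $\F_{l+1}$-measurable. Telescoping, and using $\sum_{w(l)\le v<w}1/v\le1+\log(w/w(l))$, we find
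$$e^{Y_l/2}-1\le2\sum_{w=w(l)}^N\Big(\frac w{w(l)}\Big)^{1/2}\frac{\zeta_{l,w}}w.$$
By (\ref{eq:new}), $\E[\zeta_{l,w}\mid\F_l]\le C\beta/w$. Hence $\E[e^{Y_l/2}\mid\F_l]\le1+C\beta/w(l)$. Also $\sum_l1/w(l)\le L(\Theta+2)$. We integrate the variables one at a time, starting from the last, with $\car_{\mathfrak U}$ as the factor of index $t$. This yields
\begin{equation}
\label{eq:s4}
\P[\mathfrak U,\ Y>\Theta/2]\le e^{-\Theta/4}\,\E\Big[\car_{\mathfrak U}\prod_{l\ne t}e^{Y_l/2}\Big]\le C\eps\,e^{-\Theta/4+C\beta\Theta}.
\end{equation}

Fix $\beta$ so that $C\beta\le1/8$ in (\ref{eq:s4}). Then (\ref{eq:s3}) and (\ref{eq:s4}) are at most $C\eps N^{-2\kappa}$, for some $\kappa\in(0,1/4]$ that does not depend on $\gamma$. Take $\gamma=\kappa$, sum over $t$, and add the contributions of (\ref{eq:s1}) and (\ref{eq:s2}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:sat}}

Let $\mathcal I_n$ be generated by $e$ and the $\sigma_l$, $l\ge-n-K$, and let $\mu^n_\omega$ be the conditional law of $Z_0$ given $\mathcal I_n$. By martingale convergence, $\mu^n_\omega\to\mu_\omega$ weakly, a.s. By Theorem \ref{thm:weak}, $\mu^0_\omega$ depends only on $e$ and $\sigma_{-K},\dots,\sigma_{-1}$.

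Given $\omega$, draw $Z_0$ and $Z'_0$ independently from $\mu_\omega^0$, and run the two copies. Each has the law of the saturated regime, jointly with $\mathcal I_0$. So, given $\F_0$ and the two initial states, we are a.s.\ in the setting of section \ref{sec:copies}. Its estimates are uniform, so they also hold without this conditioning. By stationarity, the conditional law of $(Z_n,Z'_n)$ given $\omega$ is $\mu^n_{\theta^n\omega}\otimes\mu^n_{\theta^n\omega}$.

\emph{A first disagreement occurs.} We first check that $V$ has an absolutely continuous law under $\mu^0_\omega$. In the saturated regime, $V(Z_{2K})$ equals $V(Z_0)-sT_{2K}$ plus the durations of the services started in between. These include some $\sigma_l$ with $0\le l<K$. There are finitely many possible sums. By Theorem \ref{thm:weak}, the law of $V(Z_{2K})$ given $e$ and $\{\sigma_l\}_{l\ge K}$ is therefore absolutely continuous. After a shift, this is our claim.

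Now $u(0)$ is $V(Z_0')-V(Z_0)$ plus one of finitely many signed sums of $\sigma_{-K},\dots,\sigma_{-1}$. So its law given $e$ is absolutely continuous too. On $\{\D=\emptyset\}$, Lemmas \ref{lem:split} and \ref{lem:surv} force $\dist(u(0),\Lambda^s_{wL})\to0$ a.s.\ as $w\to\infty$. The sets $\Lambda^s_{wL}$ depend only on $e$ and have bounded size. By Fatou's lemma, the reals with this property form a Lebesgue null set. Hence $\P[\D=\emptyset]=0$.

\emph{Disagreements are frequent.} Decompose according to the last disagreement up to $m$, and apply Proposition \ref{prop:gaps}. For every $N\ge1$,
\begin{equation}
\label{eq:age}
\limsup_{n\to\infty}\frac1n\sum_{m<n}\P\big[\D\cap(m-N,m]=\emptyset\big]\le C\sum_{g\ge N}g^{-1-\kappa}\le CN^{-\kappa}.
\end{equation}

\emph{The copies stay apart.} The difference $V(Z'_m)-V(Z_m)$ is $u(m-K)$ plus a signed sum of some of $\sigma_{m-K},\dots,\sigma_{m-1}$. If $t$ is the last disagreement before $m-K$, then $u(m-K)\in\mathcal N_t$. So (\ref{eq:new}) gives
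$$\P\big[|V(Z'_m)-V(Z_m)|<\eps\big]\le CN\eps+\P\big[\D\cap[m-K-N,m-K)=\emptyset\big].$$
The law of $(Z_m,Z'_m)$ tends weakly to $\E^0[\mu_\omega\otimes\mu_\omega]$, and the event on the left is open. By (\ref{eq:age}), the left side of (\ref{eq:main}) is thus at most $C(N\eps+N^{-\kappa})$. Optimizing over $N$ gives (\ref{eq:main}) with $\eta=\kappa/(1+\kappa)$. It follows that $\mu_\omega$ a.s.\ has finite energy of every order less than $\eta$, whence the assertions on atoms and dimension.

\emph{The losses are not determined.} Let $q_n=\qp[C_0\text{ is lost}\mid\mathcal I_n]$, which tends a.s.\ to $q=\qp[C_0\text{ is lost}\mid\omega]$. Then
$$\P[n\in\D]=2\E^0[q_n(1-q_n)]\longrightarrow2\E^0[q(1-q)].$$
This limit is positive, by (\ref{eq:age}) with $N$ large. \qed

\section{Some applications}
\label{sec:appli}

Since $\pp$ is ergodic, almost all ergodic components of a regime are regimes. For $s\ge2$, Theorems \ref{thm:idle} and \ref{thm:sat} therefore show that \emph{equation (\ref{eq:rec}) has a solution on a finite extension of $\Omega$ if and only if some stationary regime is not saturated}. This condition can be made explicit.

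\begin{theorem}
\label{thm:GI}
Assume (H1) and (H2), let $s\ge2$, and fix any blind discipline.
\begin{itemize}
\item[(i)] If $\xi\le x$ and $\sigma\wedge D\ge sx$ a.s.\ for some constant $x$, then every regime is saturated. Equation (\ref{eq:rec}) has no solution on $\Omega$, nor on any extension with finite or countable fibres.
\item[(ii)] If $\{\xi_n\}$ and $\{D_n\}$ are independent i.i.d.\ sequences, then (\ref{eq:rec}) has a solution on a finite extension if and only if
\begin{equation}
\label{eq:crit}
\pp[\sigma\wedge D<s\xi]>0.
\end{equation}
In that case every ergodic regime lives on a finite extension.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{(i)} Consider a completion at a time $\tau>T_s$. The last $s$ customers who arrived before $\tau$ did so in $[\tau-sx,\tau)$, so their deadlines are at least $\tau$. As $\sigma>sx$ a.s., those who entered service are still there after $\tau$. They occupy other servers, so there are at most $s-1$ of them. Hence somebody is waiting, and the server does not become idle. By stationarity the regime is saturated, and Theorem \ref{thm:sat} applies.

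\emph{(ii)} If (\ref{eq:crit}) fails, (i) applies with $x$ the essential supremum of $\xi$. If it holds, we must show that no regime is saturated. Suppose that one is. By independence, there are $x$ and $y<sx$ such that $\pp[\xi>x]>0$ and $\pp[\sigma\wedge D\le y]>0$.

Assume first that $\pp[\sigma\le y]>0$. With positive probability, $\xi_l>x$ and $\sigma_l\le y$ for $0\le l<n$. Then (\ref{eq:work}) gives $s(nx-H)\le ny$, which is false for large $n$.

Assume now that $\pp[D\le y]>0$. Fix a large $n$, and an environment in which $\xi_l>x$ and $D_l\le y$ for $0\le l<n+s$. Only the $s-1$ customers $C_{n+1},\dots,C_{n+s-1}$ can enter service during $(T_n+y,T_n+sx)$. By Theorem \ref{thm:weak} and (F2), the completions after $T_K$ form independent renewal processes. The interiors of the intervals $rJ$, $r\ge1$, cover a half-line. So, for large $n$, all $s$ servers complete a service during that period with positive probability. One of them becomes idle, a contradiction.
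\end{proof}

Condition (\ref{eq:crit}) involves the variable $\sigma\wedge D$ that drives the lower bound in \cite{M08}, and it is the same for all blind disciplines. The finite extension cannot always be dispensed with. In the loss system with $\xi=1$, $D=0$ and $\sigma$ uniform on $(s,s+1)$, the lost customers form a residue class modulo $s+1$. No shift-equivariant function of an i.i.d.\ sequence can select such a class.

\section{Impatience until the end of service}
\label{sec:end}

Suppose now that a customer in service also leaves at his deadline. For one server under FIFO, Moyal \cite{M08} showed that the recursion becomes monotonic, so that it always has a solution on $\Omega$. With several servers this remains true of FIFO, but not of all disciplines.

\begin{theorem}
Assume (H1) and (H2), let $s\ge2$, and suppose that $\xi\le x$, $\sigma\ge sx$ and $D\ge b+sx$ a.s.\ for some constant $x$. With impatience until the end of service, the FIFO queue has a stationary workload vector defined on $\Omega$. The LIFO queue with the same input has stationary regimes, but no stationary state on $\Omega$ or on any extension with finite or countable fibres.
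\end{theorem}

\begin{proof}
Under FIFO, the ordered workload vector $W$ evolves as follows. Replace $W(1)$ by $W(1)\vee\big((W(1)+\sigma)\wedge D\big)$, reorder, subtract $\xi$ and take positive parts. This map is continuous and non-decreasing, and it preserves $[0,\overline D]^s$. As in \cite{M08}, Loynes's scheme gives a solution on $\Omega$.

Under LIFO, the argument for Theorem \ref{thm:GI}(i) works in both models. A server that becomes free at a time $\tau>T_s$ finds one of the last $s$ arrivals waiting, and therefore takes one of them. The deadline of this customer is at least $\tau+b$, so his service is not interrupted. By stationarity, the two models have the same regimes, and these are saturated. Theorems \ref{thm:weak} and \ref{thm:sat} conclude the proof.
\end{proof}

\end{document}
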